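\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\td}{\mathbb{T}^d}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\fb}{\mathbf{v}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\title{Sharp accuracy of feedback strategies under unknown sampling in nonsmooth weak KAM theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate a memoryless feedback can be in weak KAM theory when it is updated at unknown instants, at most $h$ apart. The Lagrangian is only continuous and superlinear. We construct one feedback that serves all such partitions and loses $O(\omega(h))$ per unit time, where $\omega$ is the second modulus of smoothness of the Lagrangian in the position. Each measurement error adds at most a constant times its size. For Lagrangians of smoothness $\alpha\in(0,2]$ this gives the rate $h^\alpha$, which is optimal. In contrast, proximal aiming can lose $h^{\alpha/(1+\alpha)}$ for every value of its parameter. The main tool is a theorem on Riemann sums whose nodes have to be chosen before the lengths of the steps are known.

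\medskip\noindent\textbf{MSC:} 49N35, 49J52, 35F21, 93C57, 52A40.
\end{abstract}

\section{Introduction}
This paper is concerned with the accuracy of discontinuous feedback strategies for a long-time problem of the calculus of variations on the torus $\td$.

Let $L$ be a continuous superlinear Lagrangian, not necessarily convex, and let $H(x,p)\triangleq\max_v[pv-L(x,v)]$. Let $(\varphi,\Hb)$ be a viscosity solution of the weak KAM equation
\begin{equation}\label{eq:HJ}
H(x,-\nabla\varphi)=\Hb .
\end{equation}
Averboukh \cite{Av} proved the weak KAM theorem in this generality: for every initial point and every $r>0$, the infimum of the \emph{loss}
\begin{equation}\label{eq:loss}
\E\triangleq\varphi(x(r))-\varphi(x(0))+\int_0^r\big(L(x(t),\dot x(t))+\Hb\big)dt
\end{equation}
is zero. He approached the infimum by the proximal aiming feedback of Clarke, Ledyaev and Subbotin \cite{CLS}, applied step by step in the sense of Krasovskii and Subbotin \cite{KS}. In that scheme one feedback has to work for all partitions of fineness at most $h$. If $L$ is $\alpha$-H\"older in $x$, the proof in \cite{Av} bounds the loss per unit time by a multiple of $h/\varkappa+\varkappa^\alpha+h^\alpha$, where $\varkappa$ is the Moreau--Yosida parameter. The best choice of $\varkappa$ gives $h^{\alpha/(1+\alpha)}$. We ask whether this rate is a feature of the proof, of proximal aiming, or of feedback control with an unknown partition.

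It is a feature of proximal aiming. Theorem~\ref{th:main} provides, for every $h$, a bounded Borel feedback whose step-by-step motions satisfy
\begin{equation}\label{eq:main}
\E\le C\Big(h+r\,\omega(h)+\sum_i|e_i|\Big).
\end{equation}
This holds for all initial points, all horizons, all partitions of fineness at most $h$, and all errors $e_i$ made in measuring the state at the nodes. Here $\omega$ is the \emph{second} modulus of smoothness of $L$ in $x$. Nothing beyond continuity and growth is required in the velocity. Thus the loss per unit time is $O(h^\alpha)$ for smoothness $\alpha\in(0,2]$. We show that this order and the linear dependence on the errors cannot be improved. We also show that proximal aiming cannot guarantee more than $h^{\alpha/(1+\alpha)}$, even for convex Lagrangians.

The closest earlier estimates concern open-loop controls on a bounded time interval with a grid fixed in advance. For nonconvex Lipschitz differential inclusions, Grammel \cite{Gr} obtained order $1/2$ and Sandberg \cite{Sa} obtained order one. Higher orders for certain smooth control-affine systems are due to Veliov \cite{Ve} and to Krastanov and Veliov \cite{KV}. An estimate on a fixed grid, of whatever order, does not settle our question. When the partition is unknown, every planned switch may be executed up to $h$ late. A nonconvex Lagrangian can require about $1/h$ switches per unit time, so these delays may add up to a quantity of order one. Moreover, to get past the rate $h$, we have to compensate them using only velocities that are optimal at nearly the same instant. Theorem~\ref{th:riemann} shows that this is always possible, with a constant depending only on the dimension.

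Several ideas come from elsewhere. Theorem~\ref{th:riemann} builds on the rounding theorem of B\'ar\'any and Grinberg \cite{BG}, which covers a known partition. The potential in its proof was suggested by the use of volumes of all dimensions in contextual search \cite{PS}. Varying the switching times, fields of broken extremals, and the link between the length and the Maslov index of a monotone curve of Lagrangian subspaces belong to geometric control theory \cite{AG,Ag,NS}. Tracking an auxiliary motion goes back to \cite{KS}. That a Lipschitz Lyapunov function yields robustness to measurement errors is known from \cite{CLRS}.

The plan is as follows. Section~\ref{sect:notation} fixes the notation and recalls two facts from \cite{Av}. Section~\ref{sect:riemann} treats Riemann sums with an unknown partition. In Section~\ref{sect:polygons} they are used to track polygons with optimal switching times. Section~\ref{sect:upper} contains the construction of the feedback and the proof of \eqref{eq:main}. The lower estimates are proved in Section~\ref{sect:lower}.

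\section{Definitions and notation}\label{sect:notation}
\subsection{The Lagrangian and the loss}
Functions on $\td=\rd/\mathbb Z^d$ are identified with periodic functions on $\rd$, and curves with their lifts. Vectors are columns and gradients are rows. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\B_\rho$ for the closed ball of radius $\rho$ about the origin.

The Lagrangian $L:\td\times\rd\to\R$ is continuous, and $L(x,v)/|v|\to+\infty$ as $|v|\to\infty$, uniformly in $x$. We fix a viscosity solution $(\varphi,\Hb)$ of \eqref{eq:HJ}. The function $\varphi$ is Lipschitz, with a constant denoted by $K$.

A \emph{process} is an absolutely continuous curve $x(\cdot)$ together with its velocity $v(\cdot)$. Its loss on any time interval is defined as in \eqref{eq:loss} and is additive over adjacent intervals. The following facts are proved in \cite[Sections 3 and 4]{Av}.
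\begin{itemize}
\item[(F1)] The loss of every process is nonnegative.
\item[(F2)] There is $R\ge1$ with the following property. For all $y\in\td$ and $T,\delta>0$, some process on $[0,T]$ starts at $y$, has piecewise constant velocity in $\B_R$, and has loss at most $\delta$.
\end{itemize}
A process with piecewise constant velocity in $\B_R$ is called a \emph{polygon}. We put $M\triangleq\max_{\td\times\B_R}|L+\Hb|$ and
\[
\omega(h)\triangleq\max\big\{|L(x+z,v)-2L(x,v)+L(x-z,v)|:\ x\in\td,\ |z|\le h,\ |v|\le R\big\}.
\]
Always $\omega(h)\le4M$, and $\omega(h)\to0$ as $h\to0$. If $L(\cdot,v)$ is bounded in $C^{0,\alpha}$ or in $C^{1,\alpha-1}$ for $|v|\le R$, then $\omega(h)=O(h^\alpha)$.

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $d,R,K,M$. They may change from line to line.

\subsection{Feedbacks and nonanticipative rules}
A \emph{feedback} is a map $\fb:\td\to\rd$. Let $\Delta=\{t_i\}$ be a partition of $[0,r]$ with fineness $d(\Delta)\triangleq\max_i(t_{i+1}-t_i)$. Given $y\in\td$ and measurement errors $e_i\in\rd$, the \emph{step-by-step motion} is defined by
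\[
x(0)=y,\qquad \dot x(t)=\fb[x(t_i)+e_i]\quad\text{for }t\in[t_i,t_{i+1}).
\]

Strategies with memory serve as an intermediate tool. An \emph{$h$-sampling} is a sequence $0=t_0\le t_1\le\dots$ that tends to infinity and has $t_{i+1}-t_i\le h$. A \emph{nonanticipative rule} selects at each node $t_i$ a value that depends only on $t_0,\dots,t_i$. For every $h$-sampling it produces a step function, equal to that value on $[t_i,t_{i+1})$.

\section{Riemann sums with an unknown partition}\label{sect:riemann}
\begin{theorem}\label{th:riemann}
Let $\xi:[0,T)\to\R^D$ be a Borel function with $|\xi|\le1$, and let $h>0$. There is a nonanticipative rule with values in $[0,T)$ such that, for every $h$-sampling, the resulting step function $\theta$ satisfies
\[
|\theta(t)-t|\le Ch,\qquad\Big|\int_0^t\big(\xi(\theta(s))-\xi(s)\big)ds\Big|\le Ch\qquad(0\le t\le T).
\]
The constant $C$ depends only on $D$.
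\end{theorem}

The proof rests on the next lemma. It says that an error in the coefficient of $\xi_i$ can be compensated by the later vectors, in such a way that neither the corrections nor the residuals accumulate.

\begin{lemma}\label{lm:matrix}
Let $\xi_1,\dots,\xi_m\in\R^D$ and $|\xi_i|\le1$. There are real numbers $c_{ki}$, $1\le i\le k\le m$, with $c_{ii}=1$, such that for every $k$
\[
Q_k(c)\triangleq\sum_{i<k}|c_{ki}|+\sum_{i\le k}\Big|\sum_{j=i}^kc_{ji}\xi_j\Big|\le D(D+3).
\]
\end{lemma}
\begin{proof}
\textit{Step 1. Duality.} Put $A\triangleq D(D+3)$. It suffices to prove that
\begin{equation}\label{eq:weighted}
\min_c\sum_kw_kQ_k(c)\le A\sum_kw_k\qquad\text{for all }w_1,\dots,w_m>0.
\end{equation}
Indeed, consider the vectors in $\R^m$ that dominate some $Q(c)$ coordinatewise. They form a convex set, which is closed because $|c_{ki}|\le Q_k(c)$ for $i<k$. If it does not contain $(A,\dots,A)$, strict separation gives nonnegative weights violating \eqref{eq:weighted}. Since $Q_k\ge0$, slightly larger weights violate it too.

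The minimization in \eqref{eq:weighted} splits over $i$. By dynamic programming the minimum equals $\sum_iN_i(\xi_i)$, where
\[
N_m(z)\triangleq w_m|z|,\qquad N_i(z)\triangleq w_i|z|+\min_{c\in\R}\big[w_{i+1}|c|+N_{i+1}(z+c\xi_{i+1})\big].
\]
By the minimax theorem, $N_i$ is the support function of the symmetric convex body $P_i$ given by
\begin{equation}\label{eq:bodies}
P_m\triangleq\B_{w_m},\qquad P_i'\triangleq\{p\in P_i:|p\cdot\xi_i|\le w_i\},\qquad P_i\triangleq P_{i+1}'+\B_{w_i}.
\end{equation}

\textit{Step 2. A potential.} For a convex body $P\subset\R^D$ with the origin in its interior, let
\[
\nu_0(P)\triangleq1,\qquad\nu_j(P)\triangleq\max\{|p_1\wedge\dots\wedge p_j|:p_1,\dots,p_j\in P\},
\]
so that $\nu_{D+1}(P)=0$. Define
\[
G_P(\rho)\triangleq\max_{0\le j\le D}\nu_j(P)\rho^{-j},\qquad\Phi(P)\triangleq\int_0^\infty\log G_P(\rho)\,d\rho.
\]
If $P\subset\B_w$, then $1\le G_P(\rho)\le\max\{1,(w/\rho)^D\}$. Hence $0\le\Phi(P)\le Dw$.

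\textit{Step 3. Adding a ball.} We claim that
\begin{equation}\label{eq:ball}
\Phi(P+\B_w)\le\Phi(P)+\tfrac12D(D+1)w.
\end{equation}
Write $\nu_j(t)\triangleq\nu_j(P+\B_t)$. By multilinearity,
\[
0\le\nu_j(t+\delta)-\nu_j(t)\le\sum_{l=1}^j\binom jl\delta^l\nu_{j-l}(t).
\]
So $\nu_j$ is locally Lipschitz and $\nu_j'\le j\nu_{j-1}$ almost everywhere. An index $j\ge1$ can attain the maximum in $G_{P+\B_t}(\rho)$ only if $\rho\le\nu_j(t)/\nu_{j-1}(t)$. Therefore, for each $\rho$ and almost all $t$,
\[
\frac{\partial}{\partial t}\log G_{P+\B_t}(\rho)\le\sum_{j=1}^Dj\,\frac{\nu_{j-1}(t)}{\nu_j(t)}\,\mathbf 1_{\rho\le\nu_j(t)/\nu_{j-1}(t)}.
\]
The integral of the right-hand side over $\rho$ is $D(D+1)/2$. This gives \eqref{eq:ball}.

\textit{Step 4. Cutting by a slab.} Let $|\xi|\le1$ and $P'\triangleq\{p\in P:|p\cdot\xi|\le w\}$. Let $a\triangleq\max_{p\in P}p\cdot\xi$ be attained at $p_*$. We claim that
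\begin{equation}\label{eq:slab}
\Phi(P')\le\Phi(P)-a/2+Dw.
\end{equation}
Take $\gamma=p_1\wedge\dots\wedge p_j$ with all $p_l\in P'$. The contraction $\iota_\xi$ has norm at most one and satisfies
\[
a\gamma=\iota_\xi(p_*\wedge\gamma)+p_*\wedge\iota_\xi\gamma.
\]
The last term is a sum of $j$ wedge products of $j$ elements of $P$, with coefficients $\pm p_l\cdot\xi$. Hence $a\nu_j(P')\le\nu_{j+1}(P)+jw\nu_j(P)$ for $0\le j\le D$, and so
\[
aG_{P'}(\rho)\le(\rho+Dw)G_P(\rho).
\]
We also have $G_{P'}\le G_P$, which proves \eqref{eq:slab} when $a\le b\triangleq Dw$. When $a>b$,
\[
\Phi(P)-\Phi(P')\ge\int_0^{a-b}\log\frac a{\rho+b}\,d\rho=a-b-b\log\frac ab\ge\frac a2-b.
\]

\textit{Step 5.} Apply \eqref{eq:ball} and \eqref{eq:slab} along the recursion \eqref{eq:bodies}, starting from $\Phi(P_m)\le Dw_m$. We obtain
\[
0\le\Phi(P_1')\le\Big(\frac{D(D+1)}2+D\Big)\sum_iw_i-\frac12\sum_iN_i(\xi_i),
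\]
which is \eqref{eq:weighted}.
\end{proof}

We also use the B\'ar\'any--Grinberg theorem \cite{BG}: if $Y_1,\dots,Y_m$ are subsets of the unit ball of $\R^D$ and each has the origin in its convex hull, then there are $y_k\in Y_k$ with $|y_1+\dots+y_k|\le2D$ for all $k$.

\begin{proof}[Proof of Theorem~\ref{th:riemann}]
Replacing $\xi$ by $(1,\xi)/2$ and $D$ by $D+1$, we may assume that the first coordinate of $\xi$ equals $1/2$. Let $A\triangleq D(D+3)$. If $T<(A+1)h$, take $\theta\equiv0$. Otherwise divide $[0,T)$ into intervals $I_1,\dots,I_m$ of equal length $\lambda\in[(A+1)h,2(A+1)h]$.

The mean of $\xi$ over $I_k$ lies in the convex hull of $\xi(I_k)$. By the B\'ar\'any--Grinberg theorem, there are $s_k\in I_k$ such that the vectors $\xi_k\triangleq\xi(s_k)$ satisfy
\begin{equation}\label{eq:BG}
\Big|\lambda\sum_{j\le k}\xi_j-\int_0^{k\lambda}\xi(s)\,ds\Big|\le4D\lambda\qquad(k\le m).
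\end{equation}
Let $c_{ki}$ be given by Lemma~\ref{lm:matrix} for these vectors.

The rule runs in $m$ phases. Phase $k$ begins at a node $\vartheta_{k-1}$, where $\vartheta_0=0$, and during it $\theta=s_k$. Its planned duration is $\lambda+\sum_{i<k}c_{ki}\eta_i$, where $\eta_i\in[0,h]$ is the delay observed at the end of phase $i$. This number lies in $[h,\lambda+Ah]$. The phase ends at the first node $\vartheta_k$ that is not earlier than its planned end, and $\eta_k$ is the difference between these two instants. After $\vartheta_m$ we keep $\theta=s_m$.

This rule is nonanticipative, and $\vartheta_k-\vartheta_{k-1}=\lambda+\sum_{i\le k}c_{ki}\eta_i$. Consequently,
\[
\Big|\int_0^{\vartheta_k}\xi(\theta(s))\,ds-\lambda\sum_{j\le k}\xi_j\Big|=\Big|\sum_{i\le k}\eta_i\sum_{j=i}^kc_{ji}\xi_j\Big|\le Ah.
\]
The first coordinate gives $|\vartheta_k-k\lambda|\le2Ah$. In particular $|\vartheta_m-T|\le2Ah$. Since each phase lasts $O(h)$, both assertions follow from these estimates and \eqref{eq:BG}.
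\end{proof}

\section{Tracking of optimal polygons}\label{sect:polygons}
In this section $F:\rd\times\B_R\to\R$ is of class $C^\infty$ in the first variable, and for some $\mu>0$
\begin{equation}\label{eq:mu}
|F_x|\le\mu,\qquad\|F_{xx}\|\le\mu^2.
\end{equation}
The function $g\in C^\infty(\rd)$ is $K$-Lipschitz. The cost of a polygon on $[0,T]$ is
\[
J\triangleq g(x(T))+\int_0^TF(x(t),\dot x(t))\,dt.
\]

\begin{proposition}\label{prop:track}
Let a polygon of cost $J_0$ be given, and let $h>0$. There is a nonanticipative rule for choosing velocities in $\B_R$ such that, for every $h$-sampling, the resulting motion from the same initial point satisfies
\[
J\le J_0+C\big(h+\mu h^2+\mu^2h^2T\big).
\]
\end{proposition}

We begin with three reductions. First, we may assume that $\mu=1$. To see this, replace $x(t)$, $F(x,v)$ and $g(x)$ by $\mu x(t/\mu)$, $F(x/\mu,v)$ and $\mu g(x/\mu)$. This multiplies $h$, $T$ and all costs by $\mu$.

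Second, keep the initial point of the given polygon and the order of its velocities, and minimize the cost over all nonnegative durations with sum $T$. Discard the pieces of zero duration. We obtain a polygon $y(\cdot)$ of cost at most $J_0$, with durations $\tau_1^*,\dots,\tau_N^*>0$, switching times $s_k\triangleq\tau_1^*+\dots+\tau_k^*$ and vertices $y_k\triangleq y(s_k)$.

Third, adjoin time to the state as a coordinate $x^0$, on which $F$ and $g$ do not depend. The state now lies in $\R^n$ with $n\triangleq d+1$. The velocities $u_1,\dots,u_N$ of $y(\cdot)$ have time component $1$. With $\dot y$ denoting the right derivative, put
\[
\zeta(t)\triangleq\dot y(t)+\ii F_x(y(t),\dot y(t))^\top\in\mathbb C^n,\qquad t\in[0,T).
\]
Then $|\zeta|\le R+2$. We have no control of $N$ or of the variation of $\zeta$. The next lemma is the substitute.

\begin{lemma}\label{lm:cayley}
There are a Lipschitz covector function $p$ on $[0,T]$ and a piecewise smooth function $\Gamma$ on $[0,T)$, with values in the symmetric unitary matrices, such that
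\begin{itemize}
\item[(a)] $F(y,\dot y)+p\dot y=0$ and $\dot p=-F_x(y,\dot y)$, and the spatial components of $p(T)$ and $\nabla g(y(T))$ coincide;
\item[(b)] $\overline{\zeta(t)}=\Gamma(t)\zeta(t)$ for all $t$;
\item[(c)] $\Var\Gamma\le2\pi n+2(n+1)(T+1)$, the variation being taken in the operator norm.
\end{itemize}
\end{lemma}
\begin{proof}
\textit{Step 1. A nondegenerate minimum.} For durations $\tau$ near $\tau^*$, let $x_0\triangleq y_0$ and $x_k\triangleq x_{k-1}+\tau_ku_k$. At $\tau^*$, the gradient of the cost with respect to $\tau$ has the form $c(1,\dots,1)$, and the Hessian is nonnegative on the vectors with zero sum. Put $\delta\triangleq1/N$. The map $\tau\mapsto(x_1,\dots,x_N)$ is affine and injective, so $\frac\delta2\sum_k|x_k-y_k|^2$ is a positive definite quadratic form in $\tau-\tau^*$. Let
\[
V_N(x)\triangleq g(x)-c(x^0-T)+\Lambda(x^0-T)^2.
\]
If $\Lambda$ is large enough, the following holds for $k=N$: the function
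\begin{equation}\label{eq:Jk}
\sum_{j\le k}\Big[\int_0^{\tau_j}F(x_{j-1}+su_j,u_j)\,ds+\frac\delta2|x_j-y_j|^2\Big]+V_k(x_k)
\end{equation}
of $\tau_1,\dots,\tau_k$ has zero gradient and positive definite Hessian at $(\tau_1^*,\dots,\tau_k^*)$.

\textit{Step 2. Backward induction.} Suppose that $V_k$ is smooth near $y_k$ and has this property. Put
\[
\widetilde V_k\triangleq V_k+\frac\delta2|\cdot-y_k|^2,\qquad W(x,\tau)\triangleq\int_0^\tau F(x+su_k,u_k)\,ds+\widetilde V_k(x+\tau u_k).
\]
Then $W_\tau(x,\tau)=\chi(x+\tau u_k)$, where $\chi\triangleq F(\cdot,u_k)+\nabla\widetilde V_k\,u_k$. By the induction hypothesis, $\chi(y_k)=0$ and $\nabla\chi(y_k)u_k>0$. Hence, for $x$ near the segment $[y_{k-1},y_k]$, the line $x+\R u_k$ contains exactly one zero $x+\tau(x)u_k$ of $\chi$ near $y_k$, and $\tau(\cdot)$ is smooth. Define $V_{k-1}(x)\triangleq W(x,\tau(x))$.

The function \eqref{eq:Jk} for $k-1$ is the restriction of the one for $k$ to the hypersurface $\tau_k=\tau(x_{k-1})$, which passes through the minimum point. So the induction continues. Since $\tau(x+su_k)=\tau(x)-s$, we have
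\begin{equation}\label{eq:transport}
F(x,u_k)+\nabla V_{k-1}(x)u_k=0\qquad\text{near }[y_{k-1},y_k].
\end{equation}
Moreover, for $x$ near $y_k$ the function $W(x,\cdot)$ is convex near $0$ and is minimal at $\tau(x)$. Therefore
\begin{equation}\label{eq:touch}
V_{k-1}\le\widetilde V_k\ \text{ near }y_k,\qquad V_{k-1}(y_k)=\widetilde V_k(y_k).
\end{equation}

\textit{Step 3. Proof of (a) and (b).} For $t\in[s_{k-1},s_k)$ let $p(t)\triangleq\nabla V_{k-1}(y(t))$ and $S(t)\triangleq\nabla^2V_{k-1}(y(t))$. By \eqref{eq:touch}, $p$ is continuous, its limit at $T$ is $\nabla V_N(y_N)$, and
\[
S(s_k-)\le S(s_k)+\delta I\qquad(1\le k<N).
\]
Differentiating \eqref{eq:transport} once and twice gives, on each piece,
\[
S\dot y=-F_x^\top,\qquad\dot p=-F_x,\qquad\dot S=-F_{xx}.
\]
Together with \eqref{eq:transport}, this proves (a). It also shows that $\zeta=(I-\ii S)\dot y$. Hence (b) holds for the Cayley transform $\Gamma\triangleq(I+\ii S)(I-\ii S)^{-1}$.

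\textit{Step 4. Proof of (c).} Fill each jump of $S$ by two segments, from $S(s_k-)$ to $S(s_k)+\delta I$ and from there to $S(s_k)$. We get a continuous path of real symmetric matrices. On the segments of the first kind, $S'\ge0$. The rest of the path has length at most $T+N\delta=T+1$.

Let $X\triangleq(I-\ii S)^{-1}$ and $\Theta\triangleq\tr\arctan S$. Then $X^\top=X$, $\|X\|\le1$, $|\Theta|<\pi n/2$, and along the path
\[
\Gamma'=2\ii XS'X,\qquad\Theta'=\tr\big((I+S^2)^{-1}S'\big)=\tr(XS'X^*).
\]
In particular, $\|\Gamma'\|\le2\|S'\|$ and $|\Theta'|\le n\|S'\|$. On a segment of the first kind write $S'=B^2$ with $B$ real symmetric. In terms of the Frobenius norm,
\[
\|\Gamma'\|=2\|(XB)(XB)^\top\|\le2\|XB\|_{\mathrm F}^2=2\Theta'.
\]
The total increase of $\Theta$ on these segments is at most $\pi n+n(T+1)$. The rest of the path contributes at most $2(T+1)$ to $\Var\Gamma$. This proves (c).
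\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
Apply Theorem~\ref{th:riemann} to $\zeta/(R+2)$, regarded as a function with values in $\R^{2n}$. Move with the velocity $u(t)\triangleq\dot y(\theta(t))$, and call the motion $x(\cdot)$. Put
\[
Z(t)\triangleq\int_0^t\big(\zeta(\theta(s))-\zeta(s)\big)ds=z(t)+\ii q(t),
\]
where $z$ and $q$ are real. Then $z=x-y$. For some $\sigma=Ch$ we have $|Z|\le\sigma$ and $|\theta(t)-t|\le\sigma$. Let $\Omega(t)$ be the sum of $\sigma$ and the variation of $\Gamma$ on $[t-\sigma,t+\sigma]\cap[0,T)$. By Fubini's theorem and Lemma~\ref{lm:cayley}(c),
\begin{equation}\label{eq:Omega}
\int_0^T\Omega(t)\,dt\le\sigma T+2\sigma\Var\Gamma\le C\sigma(1+T).
\end{equation}

Consider
\[
E(t)\triangleq\int_0^t\big(F(x,u)-F(y,\dot y)\big)ds+p(t)z(t).
\]
Since $F_x(y(t),u(t))^\top=\im\zeta(\theta(t))+O(\sigma)$, Lemma~\ref{lm:cayley}(a) and Taylor's formula give
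\begin{equation}\label{eq:Edot}
\dot E=\big[F(y,u)+pu\big]+\dot q^\top z+O(\sigma^2).
\end{equation}

To estimate the bracket, fix $t$ and write $\theta=\theta(t)$, $u=u(t)$. The function $s\mapsto F(y(s),u)+p(s)u$ vanishes at $s=\theta$. For $s$ between $\theta$ and $t$ its derivative is
\[
F_x(y(s),u)\dot y(s)-F_x(y(s),\dot y(s))u=\im\big(\zeta(\theta)^\top\overline{\zeta(s)}\big)+O(\sigma).
\]
By Lemma~\ref{lm:cayley}(b) and the symmetry of $\Gamma$,
\[
2\ii\im\big(\zeta(\theta)^\top\overline{\zeta(s)}\big)=\zeta(\theta)^\top\big(\Gamma(s)-\Gamma(\theta)\big)\zeta(s).
\]
Thus the bracket in \eqref{eq:Edot} is $O(\sigma\Omega(t))$.

For the next term we use the identity
\[
2\dot q^\top z=\frac d{dt}(q^\top z)-\im\big(Z^\top\dot{\overline Z}\big).
\]
By (b) again, $\dot{\overline Z}-\Gamma\dot Z=\big(\Gamma(\theta)-\Gamma(t)\big)\zeta(\theta)=O(\Omega(t))$. Since $\Gamma$ is symmetric, integration by parts yields
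\[
\Big|2\int_0^TZ^\top\Gamma\dot Z\,dt\Big|=\Big|Z(T)^\top\Gamma(T-)Z(T)-\int_{(0,T)}Z^\top(d\Gamma)Z\Big|\le\sigma^2(1+\Var\Gamma).
\]

Combining these bounds with \eqref{eq:Omega}, we get $|E(T)|\le C\sigma^2(1+T)$. The time component of $z$ is zero, so $|p(T)z(T)|\le K\sigma$. Hence the cost of $x(\cdot)$ exceeds that of $y(\cdot)$ by at most $E(T)+2K\sigma$. This is the assertion for $\mu=1$.
\end{proof}

\section{Feedback strategies and upper estimate}\label{sect:upper}
We can now state the main result. The function $\psi_h$ in it takes the place of the Moreau--Yosida transform of $\varphi$.

\begin{theorem}\label{th:main}
There is a constant $C$, depending only on $d,R,K,M$, with the following property. For every $h>0$ there are a $C$-Lipschitz function $\psi_h:\td\to\R$ with $\varphi\le\psi_h\le\varphi+Ch$ and a Borel feedback $\fb^h:\td\to\B_R$ such that
\begin{equation}\label{eq:onestep}
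\psi_h(x+\tau v)-\psi_h(x)+\int_0^\tau\big(L(x+tv,v)+\Hb\big)dt\le C\omega(h)\tau
\end{equation}
for all $x\in\td$, $\tau\in[0,h]$ and $v=\fb^h[x]$. Moreover, for all $y\in\td$ and $r>0$, every partition $\Delta$ of $[0,r]$ with $d(\Delta)\le h$, and arbitrary measurement errors $e_i$, the step-by-step motion generated by $\fb^h$ satisfies
\[
\varphi(x(r))+\int_0^rL(x(t),\dot x(t))\,dt\le\varphi(y)-\Hb r+C\Big(h+r\,\omega(h)+\sum_i|e_i|\Big).
\]
\end{theorem}

Fix $h$ and a number $\varepsilon>0$ with $\omega(h)\le\varepsilon\le4M+1$. Let $\rho_h(z)=h^{-d}\rho(z/h)$, where $\rho$ is a fixed smooth even probability density supported in $\B_1$. Let $F$ and $g$ be the convolutions in $x$ of $L+\Hb$ and of $\varphi$ with $\rho_h$. Both $\rho_h$ and $\nabla^2\rho_h$ are even, and the latter has zero mean. So $F-L-\Hb$ and $F_{xx}$ are integrals of second differences of $L$ against $\rho_h/2$ and $\nabla^2\rho_h/2$. For $|v|\le R$ this gives
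\begin{equation}\label{eq:smooth}
|F-L-\Hb|\le\varepsilon/2,\qquad\|F_{xx}\|\le C\varepsilon/h^2.
\end{equation}
Also $|g-\varphi|\le Kh$. Since $|F|\le M$, Taylor's formula with an increment of length $h/\sqrt\varepsilon$ gives $|F_x|\le C\sqrt\varepsilon/h$. Thus \eqref{eq:mu} holds with $\mu=C\sqrt\varepsilon/h$. We choose $T\triangleq h+h/\varepsilon$, so that
\begin{equation}\label{eq:scales}
\mu h\le C,\qquad\varepsilon T\le Ch,\qquad\mu^2h^2T\le Ch.
\end{equation}

\begin{lemma}\label{lm:block}
For every initial point there is a nonanticipative rule with values in $\B_R$ such that the following holds for every $h$-sampling and every $[s,t]\subset[0,T]$. The loss of the resulting process on $[s,t]$ is at most $Ch$, and
\begin{equation}\label{eq:force}
\Big|\int_s^tF_x(x(t'),v(t'))\,dt'\Big|\le C.
\end{equation}
\end{lemma}
\begin{proof}
For any polygon on $[0,T]$, the loss differs from $J-\varphi(x(0))$ by at most $Kh+\varepsilon T/2\le Ch$. Take a polygon of loss at most $h$ from (F2), and apply Proposition~\ref{prop:track} to it. By \eqref{eq:scales}, the rule obtained has loss at most $Ch$ on $[0,T]$. By (F1), the same bound holds on subintervals.

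Let $|e|=h$. By (F1), the translated process $x(\cdot)+e$ has nonnegative loss on $[s,t]$. Subtracting the loss of $x(\cdot)$ and using \eqref{eq:smooth} and Taylor's formula, we find
\[
\Big(\int_s^tF_x(x,v)\,dt'\Big)e\ge-Ch-2Kh-\varepsilon T-\mu^2h^2T.
\]
The direction of $e$ is arbitrary, so \eqref{eq:force} follows from \eqref{eq:scales}.
\end{proof}

Next we consider a game. At the state $x_i$ the controller chooses $v_i\in\B_R$. The opponent then chooses a step $\tau_i\in[0,h]$ and a jump $a_i\in\rd$, and the new state is $x_{i+1}\triangleq x_i+\tau_iv_i+a_i$. The loss of this move is
\[
\ell_i\triangleq\varphi(x_{i+1})-\varphi(x_i)+\int_0^{\tau_i}\big(L(x_i+tv_i,v_i)+\Hb\big)dt.
\]

\begin{lemma}\label{lm:game}
There is $C_0\ge K$, depending only on $d,R,K,M$, such that from every $x_0$ the controller has a strategy with memory which guarantees
\[
\sum_{i<k}\ell_i\le C_0h+C_0\sum_{i<k}\big(\varepsilon\tau_i+|a_i|\big)\qquad\text{for all }k.
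\]
\end{lemma}
\begin{proof}
The controller plays in blocks. In each block it follows the rule of Lemma~\ref{lm:block} for the state at which the block began, and ignores the jumps. The block ends as soon as the sum of its steps reaches $h/\varepsilon$ or the sum of the lengths of its jumps reaches $h$. So a block lasts at most $T$.

Consider the first $k$ moves of a block, and count time and moves from its beginning. Let $x(\cdot)$ be the motion without jumps. For $t<t_k$ the actual state is $x(t)+b(t)$, where $b(t)\triangleq\sum_{t_{i+1}\le t}a_i$ and $|b(t)|<h$. By Lemma~\ref{lm:block}, \eqref{eq:smooth} and Taylor's formula, the total loss of these moves is at most
\[
Ch+K\sum_{i<k}|a_i|+\varepsilon T+\sum_{i<k}\Big(\int_{t_{i+1}}^{t_k}F_x(x,v)\,dt\Big)a_i+\mu^2h^2T.
\]
By \eqref{eq:scales} and \eqref{eq:force}, this does not exceed $C(h+\sum_{i<k}|a_i|)$. For each completed block, $h$ is at most the sum of $\varepsilon\tau_i+|a_i|$ over that block. It remains to add up the blocks.
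\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\textit{Step 1. The function $\psi_h$.} Put
\[
f(x,v,\tau)\triangleq\int_0^\tau\big(L(x+tv,v)+\Hb-C_0\varepsilon\big)dt.
\]
Starting from $\psi^0\triangleq\varphi$, define
\[
\chi^k(x)\triangleq\min_{|v|\le R}\max_{0\le\tau\le h}\big[\psi^k(x+\tau v)+f(x,v,\tau)\big],\qquad
\psi^{k+1}(x)\triangleq\max_{a\in\rd}\big[\chi^k(x+a)-C_0|a|\big].
\]
All these functions are continuous and periodic, and each $\psi^k$ is $C_0$-Lipschitz. The choices $\tau=0$ and $a=0$ show that $\psi^k\le\chi^k\le\psi^{k+1}$.

Let the controller use the strategy of Lemma~\ref{lm:game} from $x_0$. At move $i\le k$, let the opponent choose $\tau_i$ to maximize $\psi^{k-i}(x_i+\tau v_i)+f(x_i,v_i,\tau)$. Let $a_i$ be a maximizer in the definition of $\psi^{k-i}(x_i+\tau_iv_i)$ if $i<k$, and let $a_k=0$. Then
\[
\chi^k(x_0)\le\sum_{i\le k}\big(f(x_i,v_i,\tau_i)-C_0|a_i|\big)+\varphi(x_{k+1})\le\varphi(x_0)+C_0h.
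\]
As $C_0\ge K$, also $\psi^{k+1}\le\varphi+C_0h$. Hence $\psi^k$ and $\chi^k$ converge uniformly to one $C_0$-Lipschitz function $\psi$. It satisfies $\varphi\le\psi\le\varphi+C_0h$ and
\begin{equation}\label{eq:bellman}
\psi(x)=\min_{|v|\le R}\max_{0\le\tau\le h}\big[\psi(x+\tau v)+f(x,v,\tau)\big].
\end{equation}
If $\omega(h)>0$, we take $\varepsilon=\omega(h)$ and $\psi_h\triangleq\psi$. If $\omega(h)=0$, we let $\psi_h$ be a uniform limit of these functions along a sequence $\varepsilon\downarrow0$. In both cases $\psi_h$ solves \eqref{eq:bellman} with $\varepsilon=\omega(h)$.

\textit{Step 2. The feedback.} Let $\fb^h[x]$ be the lexicographically smallest minimizer in \eqref{eq:bellman}. The minimized function is continuous in $(x,v)$, so $\fb^h$ is Borel. It satisfies \eqref{eq:onestep} by construction.

\textit{Step 3. Measurement errors.} By \eqref{eq:mu}, \eqref{eq:smooth} and \eqref{eq:scales},
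\[
|L(x+e,v)-L(x,v)|\le\omega(h)+C|e|/h\qquad(|v|\le R).
\]
Apply \eqref{eq:onestep} at the point $x(t_i)+e_i$ with $\tau=t_{i+1}-t_i$. The last inequality and the Lipschitz bound for $\psi_h$ give
\[
\psi_h(x(t_{i+1}))-\psi_h(x(t_i))+\int_{t_i}^{t_{i+1}}\big(L(x,\dot x)+\Hb\big)dt\le C\omega(h)(t_{i+1}-t_i)+C|e_i|.
\]
We sum over $i$ and use $\varphi\le\psi_h\le\varphi+Ch$.
\end{proof}

\begin{remark}
Suppose that the steps lie in $[h/2,h]$ and $|e_i|\le\eta$. Then the long-run average of $L$ along the motion is at most $-\Hb+C(\omega(h)+\eta/h)$. If $\omega(h)=O(h^\alpha)$, the choice $h=\eta^{1/(1+\alpha)}$ gives the accuracy $O(\eta^{\alpha/(1+\alpha)})$. We do not claim that this exponent of $\eta$ is optimal.
\end{remark}

\section{Lower estimates}\label{sect:lower}
Fix $\alpha\in(0,2]$ and put $U(x)\triangleq|\sin\pi x|^\alpha$. The second differences of $U$ with step at most $h\le1$ are $O(h^\alpha)$. Indeed, within distance $2h$ of $\mathbb Z$ each of the three terms is $O(h^\alpha)$, and elsewhere one uses $|U''(x)|\le C\operatorname{dist}(x,\mathbb Z)^{\alpha-2}$. Hence $\omega(h)=O(h^\alpha)$ for both Lagrangians below.

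In both examples we exhibit a Lipschitz function $\varphi$ that solves \eqref{eq:HJ} with $\Hb=0$ classically, except where the argument of $U$ is $0$ or $1/2$. Such a function is a viscosity subsolution because $H$ is convex in $p$. It is also a supersolution: we will have $H\ge0$ where $U=0$, and at $1/2$ the function $\varphi$ has a concave corner and thus an empty subdifferential.

\subsection{Arbitrary strategies}
Let $d=1$ and $L(x,v)\triangleq(v^2-1)^2+U(x)$. Then $H(x,p)=G(|p|)-U(x)$, where $G$ is an increasing homeomorphism of $[0,\infty)$. We take $\varphi(x)\triangleq\int_0^{|x|}G^{-1}(U(s))\,ds$ for $|x|\le1/2$.

\begin{proposition}\label{prop:sharp}
For this Lagrangian there is $c>0$ with the following properties.
\begin{itemize}
\item[(a)] Let $h\le1/8$ and $r\in h\mathbb N$. Every process whose velocity is constant on each interval $[ih,(i+1)h)$ has loss at least $ch^\alpha r-\max\varphi$ on $[0,r]$.
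\item[(b)] Let $\fb$ be any feedback with $|\fb|\le R'$. Divide $[0,1/(2R')]$ into $m\ge4$ equal steps. There are an initial point and errors $|e_i|\le1/m$ for which the loss is at least $c/R'-K/m$.
\end{itemize}
\end{proposition}
By (a), the term $r\omega(h)$ in \eqref{eq:main} has the right order, even for a known partition. By (b) with $m\to\infty$, no uniformly bounded family of feedbacks satisfies \eqref{eq:main} with $|e_i|$ replaced by $o(|e_i|)$.

\begin{proof}
(a) Consider one step, with velocity $v$. If $|v|\notin[1/2,2]$, then $L\ge9/16$. Otherwise the step covers a segment of length between $h/2$ and $1/4$. At least half of it lies at distance at least $h/8$ from $\mathbb Z$, and there $U\ge(h/4)^\alpha$. So the mean of $L$ over each step is at least $ch^\alpha$.

(b) Each step moves the state by at most $\eta\triangleq1/(2m)$. Suppose that there are $a,b\in[1/4,3/4]$ with $|a-b|\le\eta$ and $\fb[a]\ge0\ge\fb[b]$. Start at $a$. Report the state as $a$ when $x(t_i)\le a$, and as $b$ otherwise. The motion stays within $\eta$ of $a$, so the errors are at most $2\eta$. Since $U$ is bounded away from zero on $[1/8,7/8]$, the estimate follows.

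If there are no such points, $\fb$ has a constant sign on $[1/4,3/4]$. By symmetry we may assume that it is positive. The motion from $1/4$ with exact measurements stays in this interval. There $\varphi\ge\varphi(1/4)$ and $U\ge1/2$, so the loss is at least $1/(4R')$.
\end{proof}

\subsection{Proximal aiming}
We recall the feedback of \cite{Av}. Given $\varkappa>0$ and $x$, choose
\begin{equation}\label{eq:prox}
\hat x\in\operatorname*{Argmin}_{x'\in\rd}\Big[\varphi(x')+\frac{|x'-x|^2}{2\varkappa}\Big],\qquad
\fb_\varkappa[x]\in\operatorname*{Argmin}_{v\in\rd}\big[pv+L(\hat x,v)\big],
\end{equation}
where $p\triangleq(x-\hat x)^\top/\varkappa$.

Let $d=2$ and $a(x_1)\triangleq\sin^2\pi x_1$. Consider the Lagrangian
\[
L(x,v)\triangleq2|v_1|+v_1^2+a(x_1)|v_2|+\tfrac12(|v_2|-1)_+^2+U(x_2),
\]
which is convex in $v$. With $G(s)\triangleq s+s^2/2$, its Hamiltonian is
\[
H(x,p)=\tfrac14(|p_1|-2)_+^2+G\big((|p_2|-a(x_1))_+\big)-U(x_2).
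\]
Put $q\triangleq G^{-1}\circ U$, so that $0\le q<1$. We take
\[
\varphi(x)\triangleq a(x_1)|x_2|+\int_0^{|x_2|}q(s)\,ds\qquad(|x_2|\le1/2).
\]
This function solves \eqref{eq:HJ} with $\Hb=0$, because $|\partial_1\varphi|\le\pi/2<2$.

\begin{proposition}\label{prop:prox}
For this Lagrangian, let $h\le1/4$ and $\varkappa>0$, and make any choices in \eqref{eq:prox}. There is an initial point such that, for arbitrarily large $r$ and some partition of $[0,r]$ with steps in $[h/2,h]$, the motion generated by $\fb_\varkappa$ with exact measurements has loss at least $\frac14h^{\alpha/(1+\alpha)}r$.
\end{proposition}
\begin{proof}
Put $\beta\triangleq h^{1/(1+\alpha)}$, so that $\beta\le1$ and $h/\beta=\beta^\alpha$. Since $\varphi\ge0$ and $\varphi(x_1,0)=0$, we always have $|\hat x-x|\le|x_2|$.

\textit{Case 1: $\varkappa\ge\beta$.} Let $x\triangleq(1/2,\beta/4)$. On the ball $|x'-x|\le\beta/4$ we have $0\le x_2'\le1/2$ and $a(x_1')\ge1/2$. So the first objective in \eqref{eq:prox} exceeds its value at $(1/2,0)$ by at least
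\[
\Big(\frac12-\frac\beta{4\varkappa}\Big)x_2'+\frac{(x_1'-1/2)^2}{2\varkappa}.
\]
Hence $\hat x=(1/2,0)$ and $p=(0,\beta/(4\varkappa))$. As $|p_2|<1=a(1/2)$, we get $\fb_\varkappa[x]=0$. The motion rests at $x$ and loses $U(\beta/4)\ge\beta^\alpha/4$ per unit time.

\textit{Case 2: $\varkappa<\beta$.} Choose $x_1$ with $a(x_1)=\beta^\alpha/4$, and let $x\triangleq(x_1,h/2)$. The only point of the ball $|x'-x|\le h/2$ with $x_2'=0$ is $(x_1,0)$. At that point the right derivative of the objective in $x_2'$ equals $a(x_1)-h/(2\varkappa)<0$. Hence $0<\hat x_2\le h$. It follows that $p=\nabla\varphi(\hat x)$ and
\[
\fb_\varkappa[x]=\big(0,-1-q(\hat x_2)\big)^\top.
\]
The step $h/(1+q(\hat x_2))\in[h/2,h]$ brings the state to $(x_1,-h/2)$. By the symmetric argument, another such step brings it back, and we repeat. The function $\varphi$ has the same value at both points, and $L\ge a(x_1)=\beta^\alpha/4$ along the motion.
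\end{proof}

For $\alpha\le1$, Proposition~\ref{prop:prox} matches the upper bound that follows from \cite{Av}. In particular, for Lipschitz Lagrangians the exact worst-case rate of proximal aiming is $h^{1/2}$, while that of the best feedback is $h$.

\end{document}
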